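# Optimal Estimation of the Controlled Direct Effect with Arbitrarily Weak Exposure–Instrument Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orihara et al. (2024) estimate the controlled direct effect (CDE) from an equation that learns the effect of the mediator through exposure–instrument interactions. The equation becomes singular as the effect of the exposure on the mediator vanishes, yet its variance formula for CDE can stay bounded. We ask how accurately CDE can be estimated when this formula is bounded and nothing is assumed about the strength or rank of the interactions. With $n$ subjects, $q$ instruments and $L$ coefficients, where $3\le q,L\le n$, the minimax error is of exact order
$$
\frac{(qL)^{1/4}}{\sqrt n\,\log\min(q,L)}.
$$
This is also the optimal worst-case length of a confidence interval. The rate is attained by a U-statistic that needs only second moments, allows pleiotropic instruments, and agrees to first order with the original estimator in the regular case. The lower bound holds even for valid instruments and normally distributed mediators.

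**Keywords**: controlled direct effect, instrumental variable, minimax rate, structural mean model, weak identification

## 1 Introduction

CDE compares two exposure levels while the mediators are held at a common value. Orihara et al. (2024) study it for a TCF7L2 variant ($A$), daily cigarette consumption ($M$) and HbA1c ($Y$). The variant is regarded as randomized, and 77 other variants supply instruments ($Z$) for smoking. They estimate the coefficients $\xi$ of a structural mean model from
$$
\sum_{i=1}^n\{A_i-e(X_i)\}Z_i\{Y_i-\tau_i^\top\xi-\varphi(X_i)\}=0,\tag{1}
$$
where $e$ is the propensity score and $\varphi$ is a baseline outcome model.

Because of the factor $A-e$, equation (1) learns the effect of the mediator only from differences between the exposure groups. This makes a direct effect of $Z$ on $Y$ harmless. It also makes the equation singular when the exposure does not affect the mediator. That situation is a practical concern: in their data, mean consumption is 3.96 in one group and 3.97 in the other.

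Singularity need not spoil CDE. As the exposure's effect on the mediator shrinks, the mediator's effect becomes harder to learn, but it also matters less. These two changes can cancel in the asymptotic variance of the CDE estimator. We therefore ask: *if this variance formula is bounded, how accurately can CDE be estimated, uniformly over the strength of the interactions?*

Several lines of work bear on the question.

- Ten Have et al. (2007) and Small (2012) use interactions with a randomized exposure as instruments, under a rank condition.
- In fixed dimension, Phillips (1989) and Choi and Phillips (1992) show that identified linear combinations remain $\sqrt n$-consistent when the rank condition fails.
- Many-weak-instrument theory fixes $L$ and needs the concentration parameter to dominate $\sqrt q$ for consistency (Chao and Swanson, 2005; Mikusheva and Sun, 2022).
- The closest work concerns functionals of instrumental regressions. Severini and Tripathi (2012) give a necessary condition for regular estimation, of which our Assumption 2 is a finite-dimensional version. Bennett et al. (2022) obtain $\sqrt n$-inference under a stronger source condition and conditions on nuisance rates. Their source condition need not hold uniformly as the interactions shrink.

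To our knowledge, the optimal rate under the weaker condition alone was unknown. We determine it, including the logarithm. In particular, a bounded variance formula gives uniform $\sqrt n$-accuracy if and only if $q$ and $L$ stay bounded.

Our estimator combines polynomial approximation with unbiased estimation, following Lepski et al. (1999) and Cai and Low (2011). U-statistics built from matrix products appear in Robins et al. (2008) and Kong and Valiant (2018). The latter treat explained variance in ordinary regression without a condition on the smallest eigenvalue. Our use of complex noise is related to Stefanski (1989), and bidiagonal hard instances are familiar from the complexity theory of linear equations (see Nemirovsky, 1992). The new steps are a variance bound valid for every spectrum and aspect ratio, and a prior that hides a bidiagonal instance in noise at no extra logarithmic cost.

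Section 2 gives the model, Section 3 the estimator, and Section 4 the lower bound. Proofs are in the appendices.

## 2 Preliminaries

We observe $n$ independent copies of $(A,M,X,Z,Y)$, with $A\in\{0,1\}$ and $Z\in\mathbb R^q$. Here $X$ denotes measured covariates, $U$ denotes unmeasured confounders, and $Z$ may include a constant. The mediator may be a vector and need not have finite support. The observed outcome is $Y=Y_{AM}$.

Let $\tau(a,m,x)\in\mathbb R^L$ be known, and abbreviate $\tau(A,M,X)$ to $\tau$. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The working functions $e(X)$ and $\varphi(X,Z)$ are fixed.

**Assumption 1.** *Randomization and No Additive Interaction.* We have $A\perp\!\!\!\perp(Z,U)\mid X$, and for all $a,m$,
$$
Y_{am}\perp\!\!\!\perp(A,M)\mid X,Z,U,\qquad \mathrm E[Y_{am}-Y_{00}\mid X,Z,U]=\tau(a,m,X)^\top\xi .
$$
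Moreover, $e(X)=\mathrm E[A\mid X]$ or $\varphi(X,Z)=\mathrm E[Y_{00}\mid X,Z]$.

These causal conditions are weaker than those of Orihara et al., since $Z$ may affect $Y$ and depend on $U$.

Fix $m$ and put $c(X)=\tau(1,m,X)-\tau(0,m,X)$. Define
$$
W=\begin{pmatrix}c(X)^\top&0\\ (A-e)Z\tau^\top&(A-e)Z(Y-\varphi)\end{pmatrix},
\qquad
\mathrm E W=\begin{pmatrix}c^\top&0\\ \Gamma&b\end{pmatrix}.
$$
Assumption 1 gives $\mathrm E[Y-\tau^\top\xi\mid A,X,Z]=\mathrm E[Y_{00}\mid X,Z]$. Whichever working function is correct, it follows that
$$
b=\Gamma\xi,\qquad \Delta:=\mathrm E[Y_{1m}-Y_{0m}]=c^\top\xi .
$$

**Assumption 2.** *Bounded Coefficients and Weights.* For a known constant $B$, $\|\xi\|\le B$, and $c=\Gamma^\top w$ for some $w$ with $\|w\|\le B$.

The equation $b=\Gamma\xi$ determines $\Delta$ exactly when some $w$ satisfies $c=\Gamma^\top w$. In Theorem 1 of Orihara et al., the asymptotic variance of $c^\top\hat\xi$ is $w^\top\Sigma w$, where $\Sigma$ is the covariance of the estimating function. Thus, for well-conditioned $\Sigma$, bounding $w$ amounts to bounding their variance formula.

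To see why weak interactions are allowed, omit $X$, let $A$ be Bernoulli$(1/2)$ with $e=1/2$, and take $\tau=(a\,t_1(m),t_2(m))$. Then $\Gamma=(\Gamma_1,\Gamma_2)$, where
$$
4\Gamma_2=\mathrm E[Zt_2(M)^\top\mid A=1]-\mathrm E[Zt_2(M)^\top\mid A=0].
$$
The weights must satisfy $\Gamma_1^\top w=t_1(m)$ and $\Gamma_2^\top w=0$. The same $w$ works after $\Gamma_2$ is multiplied by any scalar, including zero.

**Assumption 3.** *Second Moments.* We have $\|\Gamma\|\le B$, and $\mathrm{Var}\{\mathrm{tr}(H^\top W)\}\le B^2\|H\|_F^2$ for every real matrix $H$.

When $c(X)$ is constant, it suffices that $\mathrm E[ZZ^\top]$ and the conditional second-moment matrix of $(\tau,Y-\varphi)$ given $Z$ have bounded norms. For example, a mediator with $K$ levels, each of conditional probability $O(1/K)$, may enter through its level indicators multiplied by $\sqrt K$. The corresponding coefficients have bounded norm whenever the level effects are bounded.

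Throughout, write
$$
k=\min(q,L)\ge2,\qquad \rho=\frac{(qL)^{1/4}}{\sqrt n},\qquad r_n=\frac{\rho}{\log k}.
$$

## 3 Estimating Strategy and Uniform Accuracy

### 3.1 Proposed Estimator

We replace the inverse of $\Gamma$ by a polynomial and estimate that polynomial without bias. Let $N=\max\{1,\lfloor c_1/r_n\rfloor\}$, where the absolute constant $c_1\le1/2$ is fixed in Appendix A. Define
$$
\kappa(x)=\left\{\frac{\sin(N\arcsin x)}{Nx}\right\}^2,\qquad f(x^2)=\frac{1-\kappa(x)}{x^2}.
$$
The Fejér kernel $\kappa$ is an even polynomial of degree $2N-2$ with $\kappa(0)=1$, so $f$ is a polynomial. Put
$$
F(c,\Gamma,b)=c^\top f(\Gamma^\top\Gamma)\Gamma^\top b .
$$
Its degree is at most $2N-1\le n$.

Let $(c_i,\Gamma_i,b_i)$ be the blocks of $W_i/(2B)$, and write $f(t)=\sum_jf_jt^j$. The proposed estimator is $\hat\Delta=2B\hat F$, where
$$
\hat F=\sum_j f_j\ \mathrm{ave}\left[c_{i_0}^\top(\Gamma_{i_1}^\top\Gamma_{i_2})\cdots(\Gamma_{i_{2j-1}}^\top\Gamma_{i_{2j}})\Gamma_{i_{2j+1}}^\top b_{i_{2j+2}}\right].
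$$
Each average is over all tuples of distinct subjects.

### 3.2 Properties of Proposed Estimator

**Theorem 1.** *Under Assumptions 1–3,*
$$
\mathrm E(\hat\Delta-\Delta)^2\le C_B^2\,r_n^2,
$$
*where $C_B$ depends only on $B$. Consequently, $\hat\Delta\pm C_Br_n/\sqrt\alpha$ has coverage at least $1-\alpha$ for every $n$.*

No lower bound on any singular value of $\Gamma$ is needed, and $q$ may be smaller than $L$. The result is doubly robust in the sense of Assumption 1. The next theorem shows that the protection against weak interactions has no first-order cost in the regular case.

**Theorem 2.** *Suppose in addition that the distribution is fixed, $q=L$, and $\Gamma$ is nonsingular. Let $\tilde\Delta=\bar c^\top\bar\Gamma^{-1}\bar b$ be the estimator from (1) with the same working functions, where bars denote sample means of the blocks of $W$. Then $\sqrt n(\hat\Delta-\tilde\Delta)\to0$ in probability.*

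Both theorems are proved in Appendix A.

## 4 Optimal Accuracy for CDE

Let $\mathcal P$ consist of the models satisfying Assumptions 1–3 with no covariates, $A\sim\mathrm{Bernoulli}(1/2)$, $e=1/2$, $\varphi=0$, and $\tau(a,m)=(a,m^\top)^\top$ for $m\in\mathbb R^{L-1}$.

**Theorem 3.** *Let $B\ge6$ and $3\le q,L\le n$. There is an absolute constant $c_2>0$ such that every estimator $\check\Delta$ satisfies*
$$
\sup_{\mathcal P}\mathrm E|\check\Delta-\Delta|\ge c_2r_n .
$$
*Every interval with coverage at least $3/4$ throughout $\mathcal P$ has worst-case expected length at least $c_2r_n$. Both claims remain true in the submodel with valid instruments and normal errors.*

Together, Theorems 1 and 3 give the exact minimax order. In the hard models, the exposure's effects on the mediators have operator norm $O(\rho)$.

The proof, in Appendix B, also explains the logarithm. The interaction matrix is a chain of about $\log k$ rank-one links, each of size proportional to $\rho$. One end gives the exposure's mean effect on the mediators, and the other gives its interactions with the instruments on the outcome. The sign of CDE depends on the relative sign of the two ends. Every link loses a fixed fraction of the information about that sign. Keeping $\xi$ and $w$ bounded divides the size of CDE by the length of the chain.

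## 5 Discussions and Conclusions

The cancellation in the variance formula for CDE is real. In fixed dimension it permits uniform $\sqrt n$-accuracy however weak the interactions are. As instruments or mediator terms are added, the unavoidable error grows by the factor $(qL)^{1/4}/\log k$, which that formula does not show.

The results have limitations. Assumption 2 is substantive: it can fail when the exposure shifts the mediator by the same nonzero amount at every value of $Z$. The working functions are treated as fixed, and $B$ must be supplied. We have not optimized the constants or given a fast algorithm for the U-statistic. Finally, the upper bound covers finite-valued mediators, but the lower bound uses normal vector mediators. We have not shown that the same rate is necessary for a single categorical mediator.

## Appendix A: Proofs of Theorems 1 and 2

We use the following published facts. Transposes never include complex conjugation.

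- **(F1)** For a complex square matrix $S$ and a polynomial $g$, $\|g(S)\|$ is at most $1+\sqrt2$ times the supremum of $|g|$ on the numerical range of $S$ (Crouzeix and Palencia, 2017).
- **(F2)** A complex symmetric matrix $K$ equals $R^\top R$ for a square matrix $R$ with $\|R\|^2=\|K\|$. This is Takagi's factorization (Horn and Johnson, 2013).
- **(F3)** If $G$ is $r\times d$ with independent standard normal entries, then with probability at least $1-2\exp(-t^2/2)$,
$$
\|G^\top G-rI\|\le2\sqrt r(\sqrt d+t)+(\sqrt d+t)^2 .
$$
An $r\times d$ matrix of independent random signs has expected norm $O(\sqrt r+\sqrt d)$. For both statements see Vershynin (2012).

In this appendix, replace $W$ by $W/(2B)$ and call its mean $\mu$. Then $\|\Gamma\|\le1/2$ and the covariance of $W$ is at most $I/4$. The relations $b=\Gamma\xi$ and $c=\Gamma^\top w$ are unchanged, and the target is $c^\top\xi$. Constants $C$ depend only on $B$.

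Put $s=n^{-1/2}$. Let $\Xi$ have the shape of $W$, with independent standard complex normal entries.

**Lemma 1.** *We have $\mathrm E\hat F=F(\mu)$ and*
$$
\mathrm{Var}\,\hat F\le s^2\,\mathrm E\|\nabla F(\mu+s\Xi)\|_F^2 .
$$
*The same holds for the U-statistic of any real polynomial of degree at most $n$.*

*Proof.* Expand $F(\mu+x)=\sum_jT_j[x,\ldots,x]$ with symmetric tensors $T_j$. Substituting $W_i=\mu+(W_i-\mu)$ gives
$$
\hat F=\sum_j\mathrm{ave}\,T_j[W_{i_1}-\mu,\ldots,W_{i_j}-\mu].
$$
The terms with $j\ge1$ are centered and orthogonal. The $j$th has variance at most
$$
\binom nj^{-1}4^{-j}\|T_j\|_F^2\le j!\,s^{2j}\|T_j\|_F^2,
$$
because $n(n-1)\cdots(n-j+1)\ge(n/3)^j$.

The variables $T_j[\Xi,\ldots,\Xi]$ are also orthogonal, with second absolute moments $j!\|T_j\|_F^2$. Applying this identity to each partial derivative gives
$$
s^2\,\mathrm E\|\nabla F(\mu+s\Xi)\|_F^2=\sum_{j\ge1}j\cdot j!\,s^{2j}\|T_j\|_F^2 .
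$$
Comparing the two sums proves the claim. ∎

**Lemma 2.** *If complex $\tilde c,\tilde\Gamma,\tilde b$ differ from $c,\Gamma,b$ by at most $\nu$ each in norm, then, in any dimensions,*
$$
|F(\tilde c,\tilde\Gamma,\tilde b)-c^\top\xi|\le CN^{-1}\exp(7N\nu).
$$

*Proof.* Let
$$
S=\begin{pmatrix}0&\tilde\Gamma\\ \tilde\Gamma^\top&0\end{pmatrix}.
$$
Its numerical range lies within $\nu$ of $[-1/2,1/2]$. Write a point of this range as $z=\cos(u+iv)$. If $\nu\le1/4$, then $|\cos u|\le3/4$, so $\sinh|v|=|\mathrm{Im}\,z|/|\sin u|\le2\nu$. If $\nu>1/4$, then $\sinh|v|\le|z|\le3\nu$. Thus $|v|\le3\nu$ in both cases.

A trigonometric polynomial of degree $d$ that is bounded by one on the real line is bounded by $\exp(d|v|)$ at $u+iv$. By (F1), every polynomial $g$ of degree at most $2N$ therefore satisfies
$$
\|g(S)\|\le(1+\sqrt2)\exp(6N\nu)\sup_{[-1,1]}|g|.\tag{2}
$$

Put $\psi(x)=xf(x^2)=\{1-\kappa(x)\}/x$. On $[-1,1]$,
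$$
0\le\kappa\le1,\qquad |x\kappa|\le N^{-1},\qquad x^2\kappa\le N^{-2},\qquad|\psi|\le\pi N.\tag{3}
$$
The first three bounds follow from $|\sin Nu|\le\min(1,N|\sin u|)$. For the last, Bernstein's derivative inequality gives $|1-\kappa(\sin u)|\le2N|u|\le\pi N|\sin u|$ when $|u|\le\pi/2$.

Set $x_0=(0,\xi)$ and $y_0=(w,0)$. Then $(\tilde b,0)=Sx_0+\beta_1$ and $(0,\tilde c)=Sy_0+\beta_2$, with $\|\beta_i\|\le(1+B)\nu$. Since $S^\top=S$ and $F=(0,\tilde c)^\top\psi(S)(\tilde b,0)$,
$$
\begin{aligned}
F={}&y_0^\top Sx_0-y_0^\top S\kappa(S)x_0+y_0^\top\{I-\kappa(S)\}\beta_1\\
&+\beta_2^\top\{I-\kappa(S)\}x_0+\beta_2^\top\psi(S)\beta_1 .
\end{aligned}
$$
The first term is $w^\top\tilde\Gamma\xi$, which is within $B^2\nu$ of $c^\top\xi$. By (2) and (3), the others total at most $C(N^{-1}+\nu+N\nu^2)\exp(6N\nu)$ in absolute value. This gives the stated bound. ∎

### Proof of Theorem 1

If $N=1$, then $\hat F=0$ and $r_n>c_1/2$, so the claim follows from $|c^\top\xi|\le B^2$. Otherwise $N^{-1}\le2r_n/c_1$ and $N\rho\le c_1\log k$. Lemma 2 with $\nu=0$ bounds the bias by $C/N$. It remains to bound the expectation in Lemma 1.

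*Step 1: removing the longer dimension.* Since $F(c,\Gamma,b)=F(b,\Gamma^\top,c)$, we may assume $q\ge L=k$. After a real orthogonal transformation, $\Gamma$ and $b$ vanish outside their first $k$ rows. This changes neither the law of $\Xi$ nor the norm of the gradient. We may set the other coordinates of $w$ to zero.

For a complex perturbation $E$ of $\mu$, let $E_1$ be its first $k+1$ rows and $E_2$ the rest. The value $F(\mu+E)$ depends on $E_2$ only through $E_2^\top E_2$. By (F2), we can replace $E_2$ with a square matrix of norm $\|E_2^\top E_2\|^{1/2}$. Lemma 2 therefore applies with
$$
\nu(E)=\|E_1\|+\|E_2^\top E_2\|^{1/2}.
$$

*Step 2: the gradient.* Put $t_0=s\sqrt k$. For $\|H\|_F=1$ and complex $z$ with $|z|\le t_0$,
$$
\nu(E+zH)\le\nu_*(E):=\|E_1\|+t_0+\left(\|E_2^\top E_2\|+2t_0\|E_2\|+t_0^2\right)^{1/2}.
$$
Cauchy's estimate in $z$ gives
$$
\|\nabla F(\mu+E)\|_F\le\frac{C\exp\{7N\nu_*(E)\}}{Ns\sqrt k}.
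$$
Hence, by Lemma 1,
$$
\mathrm{Var}\,\hat F\le\frac{C}{N^2k}\,\mathrm E\exp\{14N\nu_*(s\Xi)\}.\tag{4}
$$

*Step 3: the exponential moment.* Write $\Xi_2=(G+iG')/\sqrt2$. Then
$$
2\,\Xi_2^\top\Xi_2=G^\top G-G'^\top G'+i(G^\top G'+G'^\top G).
$$
This is a combination of blocks of $(G,G')^\top(G,G')-(q-k)I$, because the identity terms cancel.

Apply (F3) with $t=u\sqrt k$ and $u\ge1$. Except on an event of probability $O(\exp(-u^2k/2))$, and with absolute constants,
$$
\|\Xi_1\|=O(u\sqrt k),\qquad\|\Xi_2\|=O(u\sqrt q),\qquad\|\Xi_2^\top\Xi_2\|=O(u^2\sqrt{qk}).
$$
Thus, for an absolute constant $C_1\ge1$,
$$
\Pr\{\nu_*(s\Xi)>C_1u\rho\}\le C\exp(-u^2k/2).
$$

Choose $c_1=1/(56C_1)$. Then $\lambda:=14C_1N\rho\le(\log k)/4\le k/4$. The expectation in (4) is at most
$$
\exp(\lambda)+C\int_1^\infty\lambda\exp(\lambda u-u^2k/2)\,du\le Ck^{1/4}.
$$
It follows that $\mathrm{Var}\,\hat F\le CN^{-2}k^{-3/4}$. Adding the squared bias proves the risk bound, and Markov's inequality gives the interval. ∎

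### Proof of Theorem 2

Here $N\asymp\sqrt n$, and constants may depend on the distribution. Let $F_0=c^\top\Gamma^{-1}b$. On a fixed complex neighborhood of $\mu$, the matrix $S^{-1}$ is bounded and
$$
\psi(S)=S^{-1}-S^{-3}\{S^2\kappa(S)\}.
$$
By (2) and (3), $|(F-F_0)(\mu+E)|\le CN^{-2}\exp(6N\|E\|)$ there. In particular, $F(\mu)=F_0(\mu)+O(n^{-1})$.

Cauchy's estimate with radius $1/N$ now shows that $\nabla F(\mu)$ and $\nabla F(\mu+s\Xi)$ both converge to $\nabla F_0(\mu)$, for each value of $\Xi$. Lemma 2 and the same estimate bound these gradients by $C\exp(C\|\Xi\|)$. Dominated convergence yields
$$
\mathrm E\|\nabla F(\mu+s\Xi)-\nabla F(\mu)\|_F^2\to0 .
$$
Applying Lemma 1 to $F$ minus its affine Taylor polynomial at $\mu$ gives
$$
\hat F=F_0(\mu)+\langle\nabla F_0(\mu),\bar W-\mu\rangle+o_p(n^{-1/2}).
$$
By the delta method, $F_0(\bar W)=\tilde\Delta/(2B)$ has the same expansion. ∎

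## Appendix B: Proof of Theorem 3

All constants in this appendix are absolute. The matrices $G,G',G''$ have independent standard normal entries.

**Lemma 3.** *Let $d_1,d_2\ge2$. There are two distributions, indexed by $\pm$, on triples $(\Lambda,h,v)\in\mathbb R^{d_1\times d_2}\times\mathbb R^{d_2}\times\mathbb R^{d_1}$ such that*
$$
\|\Lambda\|\le(d_1d_2)^{1/4},\qquad\|h\|,\|v\|\le1,\qquad v^\top\Lambda h=\pm\gamma,
$$
*where $\gamma$ is nonrandom and $\gamma\ge c_3(d_1d_2)^{1/4}/\log\min(d_1,d_2)$ for some $c_3>0$. The two laws of $(\Lambda+G,\ \Lambda h,\ \Lambda^\top v)$ have total variation distance at most $1/5$.*

*Proof.* By transposition, assume $d_1\ge d_2$.

*Step 1: constants.* Let $J=2$ if $d_2<d_0$ and $J=\lceil\log d_2\rceil$ otherwise, where $d_0\ge21$ is a large constant. We claim that some $c_0\in(0,1/4)$ has the following property.

> (★) Suppose a matrix has $r\ge d_2$ independent centered normal rows in $\mathbb R^J$, with covariances between $I/(2r)$ and $2I/r$. Then its singular values lie in $[2c_0,1/(2c_0)]$ with probability at least $0.99$.

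The Gram matrix has mean between $I/2$ and $2I$, and its expected squared Frobenius deviation is at most $8J^2/r$. This proves (★) for $r\ge d_0$ when $d_0$ is large. For each of the finitely many $r<d_0$, we have $J=2$, and the density is at most a constant times that of a fixed normal matrix. That matrix has rank two almost surely, so a sufficiently small $c_0$ works.

Set $\sigma^2=\theta\sqrt{d_1d_2}$, where $\theta>0$ will be small in terms of $d_0$ and $c_0$.

*Step 2: the chain.* Let $T$ be the $J\times J$ matrix with $1$ on the diagonal, $-1$ just above it, and zeros elsewhere. Then $\|T\|\le2$, and $T^{-1}$ has ones on and above the diagonal. Write $e_j$ for the coordinate vectors of $\mathbb R^J$.

Let $\mathcal G$ be the compact set of pairs $P\in\mathbb R^{d_1\times J}$, $Q\in\mathbb R^{d_2\times J}$ with all singular values in $[c_0,1/c_0]$. On $\mathcal G$ define
$$
\Lambda=\sigma PTQ^\top,\quad
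h=\pm\frac{c_0}{\sqrt J}Q(Q^\top Q)^{-1}T^{-1}e_J,\quad
v=\frac{c_0}{\sqrt J}P(P^\top P)^{-1}T^{-\top}e_1 .
$$
The required norm bounds hold when $\theta\le c_0^4/4$. Moreover,
$$
\Lambda h=\pm\frac{c_0\sigma}{\sqrt J}Pe_J,\qquad
\Lambda^\top v=\frac{c_0\sigma}{\sqrt J}Qe_1,\qquad
v^\top\Lambda h=\pm\frac{c_0^2\sigma}{J}.
$$
So $\gamma=c_0^2\sigma/J$ has the required size.

Under both signs, give $(P,Q)$ the density proportional to
$$
1_{\mathcal G}\exp\left\{-\frac{d_1}2\|P\|_F^2-\frac{d_2}2\|Q\|_F^2-\frac{\sigma^2}2\|QT^\top\|_F^2+\frac12\|\Lambda\|_F^2\right\}.
$$
Put $D=\Lambda+G$. We must compare the laws of $(D,Qe_1,Pe_J)$ and $(D,Qe_1,-Pe_J)$.

*Step 3: the posterior.* The last term in the prior cancels the term $-\|\Lambda\|_F^2/2$ in the log likelihood of $D$. Hence the posterior is proportional to
$$
1_{\mathcal G}\exp\left\{-\frac{d_1}2\|P\|_F^2-\frac{d_2}2\|Q\|_F^2-\frac{\sigma^2}2\|QT^\top\|_F^2+\sigma\,\mathrm{tr}(P^\top DQT^\top)\right\}.\tag{5}
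$$

For every $(P,Q)\in\mathcal G$, we have $\|\Lambda\|^2\le\sqrt{d_1d_2}$. Since $\Lambda$ has rank at most $d_2$, (F3) also gives $\mathrm E\|\Lambda^\top G\|\le C\|\Lambda\|\sqrt{d_2}$. Expanding $D^\top D$ and using (F3) again,
$$
\mathrm E\|D^\top D-d_1I\|\le C\sqrt{d_1d_2}.
$$
With probability at least $0.99$, this norm is at most $100C\sqrt{d_1d_2}$. Fix such a $D$. Let $\lambda_i$ be the eigenvalues of $D^\top D$, and set
$$
a_i=\frac{\sigma^2}{d_2}\left(1-\frac{\lambda_i}{d_1}\right).
$$
Then $\|a_iT^\top T\|\le\eta:=400C\theta$. Take $\theta$ small enough that $\eta\le1/8$.

Completing the square in $P$ shows that (5) is the following normal law conditioned on $\mathcal G$. In the right singular basis of $D$, the rows of $Q$ are independent and centered, with covariances
$$
d_2^{-1}(I+a_iT^\top T)^{-1}.
$$
Given $Q$,
$$
P=\frac{\sigma}{d_1}DQT^\top+\frac{G'}{\sqrt{d_1}}.\tag{6}
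$$

Under this normal law, (★) applies to both $Q$ and $G'/\sqrt{d_1}$. When both conclusions hold, the first term of (6) has norm $O(\sqrt\theta/c_0)$, which is at most $c_0$ for small $\theta$. Thus $\mathcal G$ has normal probability at least $0.98$. The posterior is therefore within $0.02$ of the normal law in total variation.

*Step 4: the two ends are nearly independent.* Work under the normal law, in the singular bases of $D$. Since $T^\top T$ is tridiagonal, the $(1,J)$ entry of $(T^\top T)^j$ vanishes for $j<J-1$. The Neumann series gives
$$
\left|\{(I+a_iT^\top T)^{-1}\}_{1J}\right|\le2\eta^{J-1},
$$
while the diagonal entries are at least $8/9$.

The last row of $T$ is $e_J^\top$. By (6), for $i\le d_2$ the entry $P_{iJ}$ is a multiple of $Q_{iJ}$ plus independent noise. Consequently, the pairs $(Q_{i1},P_{iJ})$ are independent centered normal pairs with correlations $|\omega_i|\le3\eta^{J-1}$. The entries $P_{iJ}$ with $i>d_2$ are independent symmetric noise.

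The Kullback–Leibler divergence caused by reversing the sign of $Pe_J$ is thus
$$
\sum_{i\le d_2}\frac{2\omega_i^2}{1-\omega_i^2}\le21\,d_2\,\eta^{2J-2}.
$$
If $d_2<d_0$, this is at most $21d_0\eta^2$. Otherwise $2J-3\ge J\ge\log d_2$, and it is at most $21\eta$. For small $\theta$, Pinsker's inequality bounds the corresponding total variation distance by $0.1$.

The law of $D$ is the same under both signs. The total distance is therefore at most $0.01+2(0.02)+0.1<1/5$. ∎

### Proof of Theorem 3

*Step 1: causal models.* Apply Lemma 3 with $d_1=q-1$ and $d_2=L-1$. Let $Z=(1,\tilde Z^\top)^\top$, where $\tilde Z$ consists of independent random signs, and let $\mathbf Z$ have rows $\tilde Z_i^\top$. Since $q\le n$, (F3) provides a constant $C_2\ge1$ such that $\epsilon=(C_2n)^{-1/2}$ satisfies
$$
\Pr(\epsilon\|\mathbf Z\|\le1)\ge0.99 .
$$
Put $\Gamma_0=\epsilon\Lambda$, $\delta=\Gamma_0^\top v$ and $b_0=\Gamma_0h$. All three have norm at most one, because $q,L\le n$.

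Take $A\sim\mathrm{Bernoulli}(1/2)$, $\tilde Z$, $U\sim N(0,I_{L-1})$ and $\zeta\sim N(0,1)$ independent. Define
$$
M=(2A-1)(\delta+\Gamma_0^\top\tilde Z)+U,
$$
$$
Y_{am}=\Delta a+h^\top m+h^\top(\delta-U)+\zeta,\qquad \Delta=-2h^\top\delta=\mp2\epsilon\gamma .
$$
Substitution gives $Y=(2A-1)\tilde Z^\top b_0+\zeta$.

*Step 2: the assumptions.* Assumption 1 holds with $\xi=(\Delta,h)$, and $\|\xi\|\le\sqrt5$. The instruments are independent of $U$ and have no direct effect on the outcome. Also,
$$
\Gamma=\begin{pmatrix}1/4&\delta^\top/2\\0&\Gamma_0/2\end{pmatrix}.
$$
Thus $\|\Gamma\|\le5/4$, and $w=4(1,-v)$ satisfies $\Gamma^\top w=(1,0,\ldots,0)^\top=c$ with $\|w\|<6$.

The first row of $W$ is constant. Its remaining rows equal
$$
(A-\tfrac12)Z(A,U^\top,\zeta)+\tfrac12ZZ^\top\Pi,\qquad
\Pi=\begin{pmatrix}0&\delta^\top&0\\0&\Gamma_0&b_0\end{pmatrix},\quad\|\Pi\|\le3 .
$$
The inner product of the first term with $H$ has standard deviation at most $\|H\|_F/2$. The products $Z_jZ_l$ of distinct coordinates, $j<l$, are centered and orthonormal. Hence the corresponding standard deviation for the second term is at most $\|H\Pi^\top\|_F/\sqrt2\le3\|H\|_F/\sqrt2$. Assumptions 2 and 3 therefore hold with $B=6$.

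*Step 3: reduction.* On the event $\epsilon\|\mathbf Z\|\le1$, the whole sample can be generated from the observation $(D,\Lambda h,\Lambda^\top v)$ of Lemma 3. That observation supplies $b_0$ and $\delta$, which suffices to generate the outcomes. For the mediators, form
$$
\epsilon\mathbf ZD+(I-\epsilon^2\mathbf Z\mathbf Z^\top)^{1/2}G''.
$$
Given the parameters and $\mathbf Z$, this matrix has mean $\mathbf Z\Gamma_0$ and independent standard normal errors. Adding $\delta$ to row $i$ and multiplying by $2A_i-1$ produces $M_i$.

It follows that the two mixture laws of the sample are within $1/5+0.01<1/4$ in total variation. Their CDEs are $\mp2\epsilon\gamma$, and $\epsilon\gamma\ge c_4r_n$ for a constant $c_4>0$.

Under at least one mixture, any estimator fails to have the correct sign with probability at least $3/8$. This proves the risk bound. An interval with coverage $3/4$ contains both CDEs with probability at least $1-\tfrac14-\tfrac14-\tfrac14=\tfrac14$ under either mixture. This proves the length bound. ∎
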